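# Correntropy-Based Constructive Neural Networks Can Create Their Own Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Correntropy protects a constructive network from outliers by giving almost no weight to large errors. We ask whether the network can itself produce such errors when the data contain none, and we show that it can. There are a probability density in the plane and a continuous, noise-free target, as small as desired compared with the kernel width, for which the residual tends to infinity on a disc. This happens although the input side and output side problems are both solved exactly, and it happens for the best choice of the scale parameter. The same failure occurs for every bounded loss in a broad class, whereas every unbounded loss in the class, convex or not, learns all small targets. On $n$ clean samples, the correntropy network can need $\exp(cn^2)$ nodes to reach an accuracy that the mean square error network reaches with $O(n^2\log n)$ nodes.

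**Keywords:** correntropy; constructive network; universal approximation; greedy algorithm; non-convex loss; outliers

## 1. Introduction

A constructive network is built one hidden node at a time. Each node is fitted to the current residual and then frozen. Nayyeri et al. [1] train both sides of each node by maximizing correntropy, and call the result the correntropy-based constructive neural network (C2N2). Its robustness comes from sample weights that are nearly zero wherever the residual is large.

These weights cannot tell whether a large residual came from noise or from earlier nodes. This raises the question studied here: *can the network turn correctly labeled points into outliers, and then ignore them forever?*

Convergence of such schemes is well understood for convex objectives. Jones [2] proved it for projection pursuit regression, and Kwok and Yeung [3] treated constructive networks under the mean square error (MSE). Zhang and Yu [4] handled convex losses with restricted steps. Temlyakov [5] allowed exact line search for uniformly smooth convex objectives. Berasategui et al. [6] recently obtained rates under an ellipticity assumption. The cascade network of [7] selects nodes by correntropy, but its output weights are still least squares weights.

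Less is known without convexity. Long and Servedio [8] showed that label noise defeats convex boosters, which is a main motive for non-convex losses. Li and Bradic [9] analyzed such losses for classification using local curvature conditions, and Ju and Salibián-Barrera [10] boosted bounded losses for regression. General descent arguments, such as those of Mason et al. [11] and Chowdhary et al. [12], yield stationarity. Stationarity does not answer our question, because the gradient of correntropy also vanishes when the residual tends to infinity.

We obtain three results.

1. For every bounded loss, the network can drive the residual of an arbitrarily small continuous target to infinity on a disc (Theorem 3). The example uses all tanh nodes and does not depend on how ties are broken.
2. Every unbounded loss learns all small targets, however slowly the loss grows (Theorem 4). The exact dividing line is therefore boundedness, not convexity (Corollary 1).
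3. On $n$ clean samples, a self-made outlier can persist for $\exp(cn^2)$ nodes (Theorem 5).

We know of no earlier result of the first or third kind. The second adapts the argument of Jones.

Section 2 fixes the notation, and Section 3 recalls the closest results. Section 4 states our results, Section 5 discusses their scope, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Mathematical Notations, Definitions and Preliminaries

### 2.1. Probability Space and Loss Functions

Let $\mu$ be a probability measure with compact support in $\mathbb R^d$. We write $E$ for expectation, $E_A$ for the average over a set $A$, and $\|\cdot\|$ for the norm of $L^\infty(\mu)$.

**Definition 1.** The measure $\mu$ is *$\delta$-spread* if $\mu(|\ell|\ge\delta\|\ell\|)\ge\delta$ for every affine function $\ell$.

If $E\ell^2\ge c\|\ell\|^2$ for all affine $\ell$, then $\mu$ is $(c/2)$-spread. By equivalence of norms, every $\mu$ is therefore $\delta$-spread for some $\delta>0$.

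**Definition 2.** A *loss* is an even $C^1$ function $\rho$ with $\rho(0)=0$ whose derivative $\psi=\rho'$ is 1-Lipschitz, positive on $(0,\infty)$, eventually monotone, and $C^1$ near $0$ with $\psi'(0)=1$. The *risk* of a residual $e$ is $R(e)=E\rho(e)$.

The squared, Huber and Cauchy losses are unbounded examples. The Geman–McClure loss and the *correntropy loss* $\rho(t)=\sigma^2(1-e^{-t^2/2\sigma^2})$ are bounded examples. For the latter, minimizing $R$ is the same as maximizing

$$V(e)=V_{\max}\,E\exp(-e^2/2\sigma^2),\qquad V_{\max}=1/(\sqrt{2\pi}\,\sigma).$$

### 2.2. Network Structure

Let $\mathcal G=\{\tanh(w\cdot x+b)\}$. A best node need not exist in $\mathcal G$, so we use its closure $\overline{\mathcal G}$ in $L^1(\mu)$. This set is compact and contains the signs of affine functions. A maximizer over $\mathcal G$, if there is one, is also a maximizer over $\overline{\mathcal G}$.

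For a residual $e$, define the gain of an increment $h$, the best gain at scale $k$, and the steepest slope by

$$\Gamma(h)=R(e)-R(e-h),\qquad \Gamma^*(k)=\max_{g\in\overline{\mathcal G}}\Gamma(kg),\qquad \lambda=\max_{g\in\overline{\mathcal G}}E(\psi(e)g).$$

Starting from $e_0=f$, the $L$-th node is trained on $e=e_{L-1}$ in the two phases of [1, Section 4.2]:

$$g_L\in\operatorname*{argmax}_{g\in\overline{\mathcal G}}\Gamma(k_Lg),\qquad \beta_L\in\operatorname*{argmax}_{\beta\in\mathbb R}\Gamma(\beta g_L).$$

We put $h_L=\beta_Lg_L$ and $e_L=e_{L-1}-h_L$, and write $\lambda_L$ for the slope at $e_L$. If $\lambda=0$, then $e=0$ and training stops.

The scale $k_L\neq0$ is a free parameter. Since $\psi$ is 1-Lipschitz,

$$|\Gamma(h)-E(\psi(e)h)|\le\tfrac12Eh^2,\qquad \Gamma^*(k)\ge|k|\lambda-\tfrac12k^2. \tag{1}$$

**Definition 3.** A scale $k\ne0$ is *effective* if $\Gamma^*(k)\ge\frac14\lambda\min(|k|,\lambda)$. A *run* is any sequence generated as above with effective scales. A run *learns* $f$ if $\inf_LE\min(|e_L|,1)=0$.

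By (1), every $k$ with $0<|k|\le\frac32\lambda$ is effective. So is the best $k$, and so is every $k$ that attains at least half of $\sup_k\Gamma^*(k)$. Learning means that every prescribed accuracy in probability is reached. It is equivalent to $\sup_LV(e_L)=V_{\max}$.

Every step of a run satisfies

$$R(e_{L-1})-R(e_L)\ge\lambda_{L-1}^2/8. \tag{2}$$

For $|k|\ge\lambda/2$ this follows from Definition 3. For $|k|<\lambda/2$, (1) gives $|E(\psi(e)g_L)|\ge\lambda-|k|\ge\lambda/2$, and the line search gains at least half the square of this quantity. In particular, $\sum\lambda_L^2<\infty$.

## 3. Previous Work

The two results below are recalled for comparison. Our proofs use neither.

### 3.1. Networks with Convex Objective Functions

**Theorem 1 ([3]).** *Suppose that the nodes are nonzero, bounded in $L^2$ and have dense span. If $g_L$ maximizes $E(e_{L-1}g)^2/Eg^2$ and $\beta_L$ is the least squares weight, then $Ee_L^2\to0$.*

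Temlyakov [5] proves a corresponding statement for steepest nodes and uniformly smooth convex objectives with bounded sublevel sets.

### 3.2. The Correntropy-Based Network C2N2

**Theorem 2 (asserted in [1, Theorem 6]).** *For the correntropy loss, tanh nodes and any continuous $f$, there is a sequence $(k_L)$ for which $V(e_L)\to V_{\max}$.*

The argument in [1, Appendix A.2] takes the sample weights to converge to a constant and then proceeds as for the MSE. In our example, the weights tend to zero on a disc and to their largest magnitude elsewhere, and the conclusion fails for every sequence of effective scales.

## 4. Proposed Analysis

Section 4.1 gives two general lemmas, and Section 4.2 constructs the data. Section 4.3 characterizes the losses that learn. Section 4.4 treats finite samples.

### 4.1. Preliminaries

**Lemma 1.** *Let $\mu$ be $\delta$-spread, and let $h$ be a multiple of a node in $\overline{\mathcal G}$. Then $\mu(|h|\ge\delta\|h\|)\ge\delta$ and $|E(\psi(e)h)|\le\lambda\|h\|$.*

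**Proof.** For a node in $\mathcal G$, the first claim follows from $\tanh(\delta z)\ge\delta\tanh z$ for $z\ge0$. The second follows from $h=\frac12\int_{-\|h\|}^{\|h\|}\operatorname{sign}(h-z)\,dz$, since each integrand lies in $\overline{\mathcal G}$. Any other node $g$ is a limit of $\tanh\ell_n$ with $\|\ell_n\|\to\infty$. Then $\mu(|g|=1)\ge\delta$, and both claims are immediate. $\square$

**Lemma 2.** *Put $\kappa=\delta^3/8$. There is $R_0=R_0(\rho,\delta)>0$ such that the following hold whenever $\mu$ is $\delta$-spread and $R(e)\le R_0$.*

*(a) Every multiple $h$ of a node with $\Gamma(h)\ge0$ satisfies $\|h\|\le\lambda/\kappa$.*

*(b) For an effective $k$ and a node $g$ selected with it, the output weight $\beta$ exists and has the sign of $k$. Moreover, $\Gamma(\beta g)\ge\kappa\max(\lambda,\|\beta g\|)^2$.*

**Proof.** Choose $\theta$ with $\psi'\ge\frac12$ on $[-2\theta,2\theta]$, and let $R_0=\kappa\rho(\delta\theta/2)/2$. If $\Gamma(h)\ge0$, then $|e|$ and $|e-h|$ are at most $\delta\theta/2$ outside a set of measure $\kappa<\delta$. Lemma 1 then gives $\|h\|\le\theta$.

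Thus $z\mapsto\Gamma(zg/\|g\|)$ is negative outside $[-\theta,\theta]$. On this interval it is strongly concave, with modulus at least $\frac12\delta^2(\delta-\kappa)-\kappa\ge2\kappa$. It vanishes at $0$, where its slope has absolute value at most $\lambda$. Together with (2), these facts give both claims. $\square$

### 4.2. Construction of the Data

In this subsection $\rho$ is bounded. Fix a sufficiently small absolute constant $\gamma>0$, and put $\varepsilon=\gamma^2$ and $\eta=\gamma^4$. The constants $c$, $C$ and those in $O(\cdot)$ are absolute and do not depend on $\gamma$.

**Geometry.** Write a point with $x_1>0$ as $x=(1,v)/(1+y)$. Fixing $v$ gives a ray, on which $y\to\infty$ at the origin. For $j\in\mathbb Z$, set

$$y_j(v)=2^j\Big(1+\frac{(-1)^jv}{10}\Big),\qquad \ell_j(x)=1-x_1-2^j\Big(x_1+\frac{(-1)^jx_2}{10}\Big)=\frac{y-y_j(v)}{1+y},$$

and let $s_j=\operatorname{sign}\ell_j$. The lines $\ell_j=0$ tilt alternately in two directions. The data lie on the following sets:

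- the *cells* $A_j=\{|v|\le1,\ y=(1-\xi)y_j(v)+\xi y_{j+1}(v),\ \gamma\le\xi\le1-\gamma\}$;
- the distant square $B=\eta^{-1}([1,2]\times[0,1])$;
- the disc $D$ with center $(0,20)$ and radius $1/100$.

We have $s_j=1$ on $A_i$ for $i\ge j$, and $s_j=-1$ on the other cells and on $B$. On $D$,

$$|\ell_j|\ge\tfrac13\max(1,2^j),\qquad s_j=-1\iff j\ge0\text{ and $j$ is even}. \tag{3}$$

**Measure and target.** The cell $A_j$ has mass $m_j$, with $(v,\xi)$ uniform on it. The disc has mass $m_D>0$ and $B$ has the remaining mass, both uniformly distributed. We also allow a *discrete variant*. There, $D$ is replaced by its center, and each uniform coordinate is replaced by a midpoint grid with at least $1/\eta$ points. All cells use the same grid for $v$.

The target is $(-1)^ja_j$ on $A_j$ and $0$ on $B\cup D$, where

$$0\le a_j\le a,\qquad m_j\psi(a_j)=t_j+t_{j+1}, \tag{4}$$

for numbers $t_j\ge0$ that tend to $0$ as $|j|\to\infty$. Put

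$$\bar\psi(z)=\sup_{t\ge z}|\psi(t)|,\qquad M(\tau)=\tfrac12\sum\{a_j:\ j\ge0\text{ even},\ t_j\ge8\tau\}.$$

We require the following for some $\tau_*$ with $0\le\tau_*<\max_jt_j$.

- **(C1)** $\mu(B)\ge1-\eta$ and $m_{-1}\ge\eta/3$.
- **(C2)** $|t_{j+1}-t_j|\le\eta\max(\min(t_j,t_{j+1}),\tau_*)$ for all $j$.
- **(C3)** $m_D\,\bar\psi(M(\tau)-1)\le\eta\tau$ for all $\tau>\tau_*$.

Rescaling the plane by $\eta$ and using (C1) shows that $\mu$ is $\delta_0$-spread for an absolute constant $\delta_0$. We take $a\le1$ so small that $a^2\le R_0(\rho,\delta_0)$ and $\psi'\ge1-\varepsilon$ on $[-5a,5a]$. Lemma 2 then applies throughout every run.

**Balanced residuals.** Consider a network $\sum_j(-1)^jc_js_j$ with $c_j\ge0$ and finitely many nonzero terms. Let $F_j$ be its value on $A_j$. Its residual takes constant values $u_j$, $u_B$, $u_D$ on $A_j$, $B$, $D$, and

$$F_j-F_{j-1}=2(-1)^jc_j,\qquad \lim_{j\to\pm\infty}F_j=\pm u_B,\qquad u_D=2\sum_{j\ge0\text{ even}}c_j-u_B. \tag{5}$$

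Define

$$r_j=m_j\psi(u_j),\qquad T_j=\sum_{i\ge j}r_i,\qquad \tau=\sup_j|T_j|.$$

Following cumulative residuals inside a band is familiar from the taut string method [13].

**Definition 4.** Such a residual is *balanced* if $\tau>0$ and

- **(B1)** $(-1)^jT_j\ge-\varepsilon\tau$ for all $j$, and both $\sup_jT_j$ and $-\inf_jT_j$ are at least $(1-\varepsilon)\tau$;
- **(B2)** $|u_j|\le4a$ for all $j$, $|u_B|\le2.1\tau$, and $m_D|\psi(u_D)|\le\eta\tau$.

Initially $T_j=(-1)^jt_j$, so $e_0$ is balanced by (C2). Let $m(i,j)$ denote the mass of the cells between the lines $i$ and $j$. The next two lemmas identify every node that the network selects. They are proved in Appendices A.1 and A.2.

**Lemma 3.** *At a balanced residual, a run adds $(-1)^j\beta s_j$ for some $j$, with $0<\beta=O(\tau)$ and $(-1)^jT_j\ge(1-\gamma)\tau$. Moreover,*

$$(-1)^j(T_i-T_j)\le C\tau\,m(i,j)\quad\text{for all }i\equiv j\pmod 2. \tag{6}$$

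**Lemma 4.** *Let $\tau_L$ be the value of $\tau$ at $e_L$. If $e_0,\dots,e_{L-1}$ are balanced, then $\tau_L=(1+O(\eta))\tau_{L-1}$. If also $\tau_L>\tau_*$, then $e_L$ is balanced and satisfies $u_D\ge M(\tau_L)-1$.*

### 4.3. Convergence Analysis

**Theorem 3.** *Let $\rho$ be a bounded loss and let $a>0$. There are a compactly supported, absolutely continuous, $\delta_0$-spread measure $\mu$ on $\mathbb R^2$, a disc $D$ with $\mu(D)>0$, and a continuous target $f$ with $|f|\le a$ and $f=0$ on $D$, such that every run satisfies*

$$e_L\to+\infty\ \text{ on }D,\qquad e_L\to0\ \text{ almost everywhere off }D.$$

*In particular, $Ee_L^2\to\infty$ and $V(e_L)\to(1-\mu(D))V_{\max}<V_{\max}$.*

**Theorem 4.** *Let $\rho$ be an unbounded loss, let $\mu$ be $\delta$-spread on $\mathbb R^d$, and let $f$ be continuous with $R(f)\le R_0(\rho,\delta)$. Then every run learns $f$.*

The proofs are in Appendices A.3 and A.4. Embedding the plane in $\mathbb R^d$ gives the characterization.

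**Corollary 1.** *Let $d\ge2$. A loss is unbounded if and only if it has the following property: for each $\delta>0$ there is $a>0$ such that, under every $\delta$-spread measure, every run learns every continuous target with $|f|\le a$.*

**Remark 1.** Theorem 4 uses the smallness of $f$ only through the inequality in Lemma 2(b). If $|k_L|\le\lambda_{L-1}/2$ and the line search is replaced by $\beta_L=E(\psi(e_{L-1})g_L)$, that inequality follows directly from (1). Every unbounded loss then learns every continuous target.

### 4.4. Learning from Data Samples

Now let $\mu$ be uniform on $n$ distinct points $x^{(1)},\dots,x^{(n)}$. The indicator of any one point is half the difference of two sign nodes, so

$$\lambda\ge\frac1n\max_i|\psi(e(x^{(i)}))|. \tag{7}$$

For the squared loss, (2) and (7) give $R(e_L)\le R(f)\exp(-L/4n^2)$. With bounded targets, the sum of squared errors therefore falls below any fixed tolerance after $O(n^2\log n)$ nodes. Correntropy can need exponentially many.

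**Theorem 5.** *Let $\rho$ be the correntropy loss with any width $\sigma$, and let $a>0$. There is $c_a>0$ such that, for arbitrarily large $n$, some sample of $n$ distinct points in the plane with targets in $[-a\sigma,a\sigma]$ has the following properties for every run.*

1. *At one point with target $0$, the residual exceeds $c_an\sigma$ for at least $\exp(c_an^2)$ consecutive values of $L$.*
2. *$\sum_ie_L(x^{(i)})^2\ge\sigma^2$ for all $L\le\exp(c_an^2)$.*

On a finite sample the outlier is eventually removed.

**Proposition 1.** *For the correntropy loss on a finite $\delta$-spread sample with $R(f)\le R_0(\rho,\delta)$, every run satisfies $e_L\to0$.*

Both statements are proved in Appendix A.5.

## 5. Discussion

### 5.1. Why Does the Network Create an Outlier?

The following account is informal. To fit the oscillating target, the network places upward steps on the even lines and downward steps on the odd lines. These steps nearly cancel on $B$. The two families of lines tilt differently, so on $D$ they add up.

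Moving the residual on $D$ from $0$ to infinity costs $m_D\rho(\infty)$ in risk. If this cost is finite, the gains on the cells can pay for it. The pull from $D$ fades as fast as the pull from the remaining cells, so it never takes over. If the loss is unbounded, the cost is infinite.

### 5.2. Scope of the Results

The results concern the two optimization problems of [1, Section 4.2], solved exactly over $\overline{\mathcal G}$. They do not cover the inverse-activation surrogate of [1, Section 4.4].

Theorem 3 also leaves out ineffective scales, which exceed $\frac32\lambda$ and give up more than half of the best input side gain. We have not proved that such scales must fail. Thus the purely existential statement of Theorem 2 is not formally refuted, but any sequence that makes it true must contain ineffective scales.

Theorem 4 gives convergence in probability along a subsequence. This suffices for a stopping rule based on accuracy, and we do not claim convergence of the whole sequence.

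## 6. Conclusions

The weights that let C2N2 ignore corrupted samples also let it ignore errors of its own making. This can happen however wide the kernel is compared with the target, and it happens for every bounded loss in our class. Convexity is not needed to prevent it: a slowly growing loss, such as the Cauchy loss, still gives vanishing influence to gross outliers and learns all small targets. Whether a bounded loss can fail on a continuous target with one-dimensional inputs remains open.

## Appendix A

### Appendix A.1. Proof of Lemma 3

Balance gives $\tau\le4a\eta$. Letting $j\to-\infty$ through both parities in (B1) gives $|T_{-\infty}|\le\varepsilon\tau$.

For $g\in\mathcal G$, put $P(g)=\sum_jr_jE_{A_j}g$. This is the average over $v$ of

$$P_v(g)=T_{-\infty}\,g(v,0)+\int_0^\infty T(v,y)\,\partial_yg\,dy. \tag{A1}$$

Here $T(v,y)=(1-p)T_j+pT_{j+1}$ for $y_j(v)\le y\le y_{j+1}(v)$, where $p$ is the fraction of $A_j$ on the ray that lies below $y$. In both variants, $|p-\xi|\le2\gamma$.

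A node is monotone on each ray, so $|P_v(g)|\le(2+\varepsilon)\tau$. Also $E(\psi(e)s_j)=-u_B+2T_j+O(\varepsilon\tau)$. With (B1) and (B2), these give

$$\lambda=|u_B|+2\tau+O(\varepsilon\tau). \tag{A2}$$

We may assume $k>0$. First consider a node $g=\tanh\ell$, with $\ell=w\cdot x+b$, that satisfies

$$\Gamma(kg)\ge\Gamma^*(k)-\varepsilon\tau\min(k,\tau). \tag{A3}$$

Its gain is positive. By Lemma 2, $h=kg$ has norm $H\le\min(k,C\tau)\le a$. Taylor's formula gives

$$\Gamma(h)=E(\psi(e)h)-\tfrac12E_Bh^2+O(\varepsilon H^2). \tag{A4}$$

**Step 1: $P(g)$ is nearly maximal.** Suppose that $|w|\le\varepsilon$. Since $B$ has side $1/\eta$, we have $H\ge ck\min(1,|w|/\eta)$, and hence $k|w|=O(\varepsilon H)$. Thus $h$ varies by $O(\varepsilon H)$ on the triangle $|x_2|\le x_1\le1$, and (A1) gives $kP(g)=O(\varepsilon\tau H)$. By (A4),

$$\Gamma(h)\le\max_{0\le z\le k}\big(|u_B|z-\tfrac12z^2\big)+O(\varepsilon\tau H).$$

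If $k\le\lambda$, the maximum is at most

$$k\lambda-\tfrac12k^2-\tfrac12k(\lambda-|u_B|)\le\Gamma^*(k)-0.9k\tau.$$

If $k>\lambda$, it is at most $u_B^2/2\le\lambda^2/7$, while $\Gamma^*(k)\ge\lambda^2/4$ because $k$ is effective. Both cases contradict (A3).

Hence $|w|>\varepsilon$. Integrating $1-g^2=\operatorname{sech}^2\ell$ along the coordinate with the larger weight gives $E_B(1-g^2)=O(\eta/|w|+\eta)=O(\varepsilon)$. Therefore $k\le2H=O(\tau)$. Now (1), (A3) and (A4) give $E(\psi(e)g)\ge\lambda-O(\varepsilon\tau)$. By (A2), $P(g)\ge(2-O(\varepsilon))\tau$.

**Step 2: the node is steep, and its zero line is close to one of the lines $\ell_j=0$.** By Markov's inequality, $P_v(g)\ge(2-O(\varepsilon))\tau$ for at least 99% of the rays. Call these rays good.

On a good ray, $g$ varies by $2-O(\varepsilon)$ and tends to $\tanh b$ as $y\to\infty$. The sign of $b$ therefore determines its direction. We treat $b>0$. The case $b<0$ is the same with signs reversed and parities exchanged.

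By (A1), the measure $\frac12\partial_yg\,dy$ on a good ray has mass $1-O(\varepsilon)$. It gives mass $O(\varepsilon/\gamma)=O(\gamma)$ to $\{T<(1-\gamma)\tau\}$. By (B1), the complementary set is covered by the windows

$$|y-y_j(v)|\le6\gamma2^j,\qquad j\text{ even},\quad T_j\ge(1-\gamma)\tau.$$

In the variable $x_1$, this measure has a unimodal density. Attach to each side of each window an interval of the same $x_1$-length. These intervals and the windows are all disjoint. With at most one exception, a window has no more mass than its attached interval on the side of the mode. So a single window, with index $j(v)$, has mass $1-O(\gamma)$. In particular, $g\le-\frac12$ at its lower end and $g\ge\frac12$ at its upper end.

Write $\ell=b(y-\zeta(v))/(1+y)$, where $\zeta$ is affine. For good $v$, the value $\zeta(v)$ lies in this window, and so in $[0.8,1.2]\,2^{j(v)}$. Good rays meet every subinterval of $[-1,1]$ of length $0.1$. Hence $\zeta>0$ on $[-0.9,0.9]$, and $|\zeta'|\le2.5\zeta$ on $[-\frac12,\frac12]$.

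On the latter interval, values of $\zeta$ at points within distance $0.2$ have ratio at most $e^{1/2}$. Different even indices would require ratio at least $8/3$. Thus $j(v)$ equals a constant $j$ for all good $v$ in this interval. Both coefficients of the affine function $\zeta-y_j$ are then $O(\gamma2^j)$, so

$$\ell/b=\ell_j+O(\gamma2^j|x|). \tag{A5}$$

Since $\ell\ge\frac12$ at the upper end of the window, $\Lambda:=b\min(1,2^j)\ge c/\gamma$.

**Step 3: the node $s_j$ is better.** Put $\phi=|g-s_j|=2/(1+e^{2s_j\ell})$ and $\bar\phi=E_{A_{j-1}}\phi+E_{A_j}\phi$.

For $|v|\le1$ we have $\zeta\in[0.8,1.2]\,2^j$, $y_{j+1}\ge1.8\cdot2^j$ and $y_{j-1}\le0.55\cdot2^j$. As $\ell$ increases with $y$, it follows that $s_j\ell\ge\Lambda/10$ whenever $y\ge y_{j+1}$ or $y\le y_{j-1}$. This covers $B$ and all cells other than $A_{j-1}$ and $A_j$. By (3) and (A5), the same bound holds on $D$. In all these places,

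$$\phi\le\phi_*:=2e^{-\Lambda/5}.$$

On the part $\xi\le1/40$ of $A_j$, we have $\ell\le\Lambda/20$. Hence $\bar\phi\ge e^{-\Lambda/10}/50$, and $\phi_*\le\eta\bar\phi$ for small $\gamma$.

The Lipschitz property of $\psi$ gives

$$\Gamma(ks_j)-\Gamma(kg)\ge kE(s_j\psi(e)\phi)-k^2E\phi.$$

By (B1), $r_j\ge\frac34\tau$ and $r_{j-1}\le-\frac34\tau$. These two cells therefore contribute at least $\frac34\tau\bar\phi$ to the first expectation. The other cells contribute $O(\tau\phi_*)$, by integration by parts along each ray as in (A1). So do $B$ and $D$, by (B2). Finally, $E\phi\le\eta\bar\phi+\phi_*\le2\eta\bar\phi$. Altogether,

$$\Gamma^*(k)-\Gamma(kg)\ge\tfrac12k\tau\bar\phi\ge\tfrac12k\tau\,E|g-s_j|.$$

An exact maximizer is an $L^1$ limit of nodes satisfying (A3), and only finitely many $j$ have $|T_j|\ge(1-\gamma)\tau$. The maximizer therefore equals $(-1)^js_j$ for some $j$ with $(-1)^jT_j\ge(1-\gamma)\tau$. Lemma 2 gives the sign and size of the output weight.

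**Step 4: proof of (6).** For $i\equiv j$, compare the selected node with $(-1)^js_i$. The two differ on the cells between the lines $i$ and $j$, and possibly on $D$. Since $\rho(u+k)-\rho(u-k)=2k\psi(u)+O(k^2)$, optimality gives

$$(-1)^j(T_i-T_j)\le O(k)\,m(i,j),$$

with an extra term $O(\eta\tau)$ if the nodes differ on $D$. In that case, (3) shows that $A_{-1}$ lies between the two lines. Then $m(i,j)\ge\eta/3$ by (C1), and the extra term is absorbed. $\square$

### Appendix A.2. Proof of Lemma 4

Quantities without a time index refer to $e_L$. Call $j$ *used* if $c_j>0$.

By Lemma 3, the last step moves every residual by $O(\tau_{L-1})$ and every $T_j$ by $O(\eta\tau_{L-1})$. This proves the first claim. It also shows that

$$|u_j|\le5a,\qquad u_B=O(\tau),\qquad m_D|\psi(u_D)|=O(\eta\tau),$$

and that (B1) holds with $2\varepsilon$ in place of $\varepsilon$. In particular, $T^+=\max T_j$ is attained at an even index, and $T^-=-\min T_j$ is attained at an odd index. All cell residuals considered below lie where $\frac12\le\psi'\le1$.

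**Step 1: two consequences of $|r_l|\le2\tau$.** While line $j$ is not selected, $u_{j-1}$ and $u_j$ change by equal amounts. If they start with opposite signs, at least one of $|r_{j-1}|$ and $|r_j|$ ends no smaller than it started.

For an unused $j$, apply this from time $0$. It gives $\min(t_{j-1}+t_j,\,t_j+t_{j+1})\le2\tau$. By (C2),

$$t_i\le(1+O(\eta))\tau\quad\text{if $j$ is unused and }|i-j|\le2. \tag{A6}$$

If $j$ was last selected at the residual $e_n$, then just after that step $r_{j-1}$ and $r_j$ have opposite signs and magnitudes at least $\tau_n/2$. Hence

$$\tau_n\le4\tau. \tag{A7}$$

**Step 2: every used even $j$ has $T_j\ge T^+-O(\eta\tau)$.** Let $j_0$ be even with $T_{j_0}=T^+$. List the other used even indices as $j_1,j_2,\dots$, from the most to the least recently selected.

For $j=j_q$ with $q\ge1$, let $j^-<j<j^+$ be its nearest neighbors among $j_0,\dots,j_{q-1}$, and put $m^\pm=m(j,j^\pm)$. If a neighbor is missing, take it to be $\pm\infty$, and let $m^\pm$ be $\eta$ plus the mass of all cells on that side. Then $m^-+m^+\le2\eta$, and the smaller of the two belongs to a finite neighbor.

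We claim that some finite $i\in\{j^-,j^+\}$ satisfies

$$T_i-T_j\le K\tau\min(m^-,m^+), \tag{A8}$$

with an absolute constant $K$. Let $j$ have been last selected at $e_n$, and let $\Delta u_l$ be the change of $u_l$ from time $n$ to time $L$. In this period, no other even index strictly between $j^-$ and $j^+$ was selected. By (5) and (A7), $\Delta u_l$ is nondecreasing on $j^-\le l<j^+$, except for one drop of size $O(\tau)$ at $l=j$. Also $\Delta u_l=O(\tau)$ for large $|l|$.

At time $n$, (6) and (A7) bound the two sums

$$T_{j^-}-T_j=\sum_{j^-\le l<j}r_l,\qquad T_{j^+}-T_j=-\sum_{j\le l<j^+}r_l$$

above by $C\tau m^-$ and $C\tau m^+$, whenever the neighbor is finite. Suppose $m^+\le m^-$; the other case is symmetric. Let $K_1$ be a large absolute constant.

- If $\Delta u_{j-1}\ge-K_1\tau$, then $\Delta u_l\ge-O(\tau)$ for $j\le l<j^+$. The second sum is then still at most $O(\tau m^+)$ at time $L$.
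- If $\Delta u_{j-1}<-K_1\tau$, then $\Delta u_l<-K_1\tau$ for all $j^-\le l<j$. This forces $j^-$ to be finite. The first sum has fallen by at least $K_1\tau m^-/2$ and is now nonpositive.

This proves (A8). We now show by induction on $q$ that

$$T^+-T_j\le K\tau\big(2\eta-\max(m^-,m^+)\big).$$

Take $i$ from (A8). Either $i=j_0$, or one of the two masses associated with $i$ is at least $m^-+m^+$. In both cases $T^+-T_i\le K\tau(2\eta-m^--m^+)$. Adding (A8) completes the induction.

In the same way, every used odd $j$ has $T_j\le-T^-+O(\eta\tau)$.

**Step 3: $T^\pm\ge(1-O(\eta))\tau$.** By symmetry, suppose $T^-=\tau$. Let $p$ be the largest odd index that is used or attains the minimum. By Step 2, $T_p\le-\tau+O(\eta\tau)$.

For $l\ge p$, the values $F_l$ increase to $u_B$, so $F_l\le O(\tau)$. Comparing with time $0$ gives

$$T_p\ge-t_p-O(\eta\tau),\qquad T_{p+1}\ge t_{p+1}-O(\eta\tau).$$

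Thus $t_p\ge(1-O(\eta))\tau$. By (C2), the same holds for $t_{p+1}$, and hence for $T^+$.

**Step 4: (B1) holds.** It remains to treat unused indices. Let $j$ be unused and even, and now let $j^-<j<j^+$ be the nearest used even indices, possibly infinite. By Steps 2 and 3 and (A6), each finite $i=j^\pm$ satisfies

$$T_i-t_i\ge-O(\eta\tau).$$

This also holds for $i=+\infty$, where both terms are zero. On $j^-\le l<j^+$, the values $F_l$ are nonincreasing.

If $j^-$ is finite and $F_j\ge0$, then each $r_l$ with $j^-\le l<j$ is at most its initial value. So $T_j-t_j\ge T_{j^-}-t_{j^-}$.

Otherwise $F_j\le|u_B|=O(\tau)$. Each $r_l$ with $j\le l<j^+$ is then at least its initial value minus $O(m_l\tau)$. So $T_j-t_j\ge T_{j^+}-t_{j^+}-O(\eta\tau)$.

In both cases $T_j\ge-O(\eta\tau)$. Odd indices are symmetric. Since $\eta=\varepsilon^2$, (B1) follows.

**Step 5: (B2) holds.** For a used $j$, the preceding steps give $(-1)^ju_j>0>(-1)^ju_{j-1}$. By (5),

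$$|u_j|+|u_{j-1}|=a_j+a_{j-1}-2c_j\le2a.$$

So $|F_l|\le3a$ on the cells next to a used line. The network takes no other values on the cells, and therefore $|u_l|\le4a$ for all $l$.

If $j$ is the last selected index, the exact line search gives $E(\psi(e_L)s_j)=0$. That is,

$$\mu(B)\psi(u_B)=2T_j-T_{-\infty}+O(\eta\tau),$$

and hence $|u_B|\le2.1\tau$.

Finally, suppose $t_j\ge8\tau$. For $l=j-1,j$, we have $m_l|\psi(u_l)|\le2\tau\le m_l\psi(a_l)/4$, so $|u_l|\le a_l/2$. By (5), $2c_j\ge a_j/2$. Summing over even $j\ge0$ gives $u_D\ge M(\tau)-1$. Condition (C3) now yields $m_D|\psi(u_D)|\le\eta\tau$. $\square$

### Appendix A.3. Proof of Theorem 3

We may decrease $a$ as required in Section 4.2. We then satisfy (C1)–(C3) with $\tau_*=0$.

The function $\bar\psi$ is bounded and nonincreasing. It is integrable on $[0,\infty)$, because $\rho$ is bounded and $\psi$ is eventually monotone. Put

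$$\Psi(z)=\int_0^\infty e^{-t}\,\bar\psi(z-t)\,dt.$$

Then $\Psi\ge\bar\psi$, the function $\Psi$ is nonincreasing and integrable on $[0,\infty)$, and $e^z\Psi(z)$ is nondecreasing.

Choose $0=S_1<S_2<\cdots$ tending to infinity, with $\int_{S_q}^\infty\Psi\le q^{-4}$ for $q\ge2$. Put $z_0=0$ and $z_{j+1}=z_j+\alpha_j$, where $\alpha_j=\min(a,\eta)/(4q)$ when $z_j\in[S_q,S_{q+1})$. Then $z_j\to\infty$ and $\alpha_j$ decreases to $0$. Moreover,

$$\sum_{j\ge0}\frac{\Psi(z_j)}{\alpha_j}\le3\sum_{j\ge0}\alpha_j^{-2}\int_{z_j}^{z_{j+1}}\Psi\le3\alpha_0^{-2}\sum_{q\ge1}q^2\int_{S_q}^\infty\Psi<\infty.$$

For a small $\theta\in(0,1)$, set

$$t_j=\theta\Psi(z_{|j|}),\qquad a_j=4\alpha_{|j|}\ \ (j\ne-1),\qquad m_{-1}=\eta/3,\qquad m_D=\eta\theta/24.$$

Define $a_{-1}$ and the remaining $m_j$ by (4). By the convergence of the series above, a small $\theta$ makes these remaining masses sum to at most $\eta/3$. It also makes $a_{-1}\le a$. This gives (C1). Consecutive values of $t_j$ have ratio at most $e^{\eta/4}$, which gives (C2).

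Given $\tau>0$, let $j\ge0$ be the first index with $t_j<8\tau$. Since the $\alpha_i$ are nonincreasing, $M(\tau)\ge z_j$. Therefore

$$m_D\,\bar\psi(M(\tau)-1)\le3m_D\Psi(z_j)\le\eta\tau,$$

which is (C3). The same bound $M(\tau)\ge z_j$ shows that $M(\tau)\to\infty$ as $\tau\to0$.

The cells are disjoint compact sets that accumulate only at the origin and on the line $x_1=1$. Since $a_j\to0$, setting $f=0$ there makes $f$ continuous on the support of $\mu$. It extends continuously to the plane with the same bound.

By Lemma 4, every residual is balanced. By (A2) and (2), $\tau_L\le\lambda_L\to0$. Hence $u_D\ge M(\tau_L)-1\to\infty$. The bounds $|r_j|\le2\tau_L$, $|u_j|\le4a$ and $|u_B|\le2.1\tau_L$ show that all other residual values tend to zero. $\square$

### Appendix A.4. Proof of Theorem 4

We follow the summation argument of Jones [2]. Since $\psi^2\le2\rho$, the functions $\psi(e_L)$ are bounded in $L^2$. Also $\lambda_L\to0$, and $f$ is a uniform limit of tanh networks on the support of $\mu$ [14]. Hence $E(\psi(e_L)f)\to0$.

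By Lemma 2, $\sum\|h_l\|^2\le R(f)/\kappa$. Lemma 1 and the Cauchy–Schwarz inequality give

$$|E(\psi(e_L)(f-e_L))|\le\lambda_L\sum_{l\le L}\|h_l\|\le\lambda_L\sqrt{LR(f)/\kappa}.$$

Since $\sum\lambda_L^2<\infty$, the right side tends to zero along a subsequence. Along it, $E(e_L\psi(e_L))\to0$, so $\mu(s\le|e_L|\le S)\to0$ for all $0<s<S$. Finally,

$$\mu(|e_L|>S)\le R(f)/\rho(S).$$

This is uniformly small for large $S$, because $\rho$ is unbounded. Thus $e_L\to0$ in probability along the subsequence. $\square$

### Appendix A.5. Proof of Theorem 5 and Proposition 1

By scaling, take $\sigma=1$, and decrease $a$ if necessary. Constants in $\Theta(\cdot)$ may depend on $a$ and $\gamma$.

**Step 1: the sample.** We use the discrete variant with $Q=\lceil1/\eta\rceil$ values of $v$. Fix a multiple $J$ of $Q$ with $J\ge\max(Q^2,16/(\eta\psi(a)))$. For large $n\equiv1\pmod Q$, put $N=\lfloor\eta n/(24J)\rfloor$. Place

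- $J$ points in each cell with $-2N\le j<2N$ and $j\ne-1$;
- a multiple of $Q$ points, between $\eta n/3$ and $\eta n/2$ in number, in $A_{-1}$;
- one point at the center of $D$;
- all remaining points in $B$, on a grid with $Q$ rows.

The other cells have $m_j=a_j=0$. Put $t_0=J\psi(a)/(2n)$ and

$$t_j=\begin{cases}t_0(1+\eta)^{-\max(|j|-N,\,0)},&|j|<2N,\\0,&|j|\ge2N,\end{cases}\qquad \tau_*=\frac{t_0}{\eta}(1+\eta)^{1-N}=e^{-\Theta(n)}.$$

Define the remaining $a_j$ by (4). Then $a_j\le a$, with equality for $0\le j<N$, and (C1) and (C2) hold.

For $\tau>t_0/8$, (C3) follows from $m_D\bar\psi\le1/n\le\eta t_0/8$. For $\tau_*<\tau\le t_0/8$, we have $M(\tau)\ge aN/4$, so $\bar\psi(M(\tau)-1)\le e^{-\Theta(n^2)}\le\eta\tau_*$. Thus (C3) holds in both ranges.

Balanced residuals have $\tau_L\le\lambda_L$, and $\lambda_L\to0$. By Lemma 4, the run therefore reaches a balanced residual $e_{L_0}$ with $\tau_*<\tau_{L_0}\le2\tau_*$. At that time, the residual at the center of $D$ is at least $M_0:=aN/4-1$. All other residuals are $O(n\tau_*)$.

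**Step 2: the outlier persists.** We use the telescoping argument familiar from Łojasiewicz-type convergence proofs [15]. By Lemma 2, every increment has norm at most $1$. Let $L_1$ be the first time after $L_0$ at which the residual at the center of $D$ is below $M_0/2+1$. If there is no such time, both claims are immediate.

Put $\omega=\exp(-M_0^2/8)$ and $X_L=nR(e_L)-1+\omega$. Let $Y_L$ be the sum of the losses at the other $n-1$ points. For $L_0\le L\le L_1$, the residual at the center is at least $M_0/2$, so

$$0\le Y_L\le X_L\le Y_L+\omega.$$

The sequence $X_L$ is nonincreasing, and $X_{L_0}\le e^{-\Theta(n)}$. Thus the other residuals remain small.

Let $L_0\le L<L_1$. If $X_L\ge2\omega$, then $Y_L\ge X_L/2$, and (7) gives $\lambda_L\ge cn^{-3/2}\sqrt{X_L}$. By Lemma 2(b),

$$\|h_{L+1}\|\le\frac{X_L-X_{L+1}}{n\kappa\lambda_L}\le \frac{C\sqrt n}{\kappa}\Big(\sqrt{X_L}-\sqrt{X_{L+1}}\Big). \tag{A9}$$

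For large $n$, the norms of all these increments sum to at most $1$. If instead $X_L<2\omega$, Lemma 2(b) gives $\|h_{L+1}\|\le C\sqrt\omega$. Consequently,

$$M_0/2-2\le C(L_1-L_0)\sqrt\omega.$$

For large $n$, this gives $L_1-L_0\ge\exp(M_0^2/16)=\exp(\Theta(n^2))$, which proves the first claim. Since the risk is nonincreasing, every $L\le L_1$ satisfies

$$\tfrac12\sum_ie_L(x^{(i)})^2\ge nR(e_L)\ge nR(e_{L_1})\ge\tfrac12.$$

This proves the second claim.

**Step 3: proof of Proposition 1.** By Lemma 2, $\lambda_L\to0$ and $\|h_L\|\to0$. By (7), each residual therefore tends either to $0$ or to $\pm\infty$. Suppose that $q$ of them diverge, and now put $X_L=nR(e_L)-q$. This sequence decreases to $0$, and it is at most the sum of the losses at the other points. Hence $\lambda_L\ge cn^{-3/2}\sqrt{X_L}$ for large $L$, and (A9) gives $\sum\|h_L\|<\infty$. No residual can then diverge, so $q=0$. $\square$

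## References

1. Nayyeri, M.; Rouhani, M.; Yazdi, H.S.; Mäkelä, M.M.; Maskooki, A.; Nikulin, Y. Correntropy-based constructive one hidden layer neural network. *Algorithms* **2024**, *17*, 49.
2. Jones, L.K. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Stat.* **1987**, *15*, 880–882.
3. Kwok, T.-Y.; Yeung, D.-Y. Objective functions for training new hidden units in constructive neural networks. *IEEE Trans. Neural Netw.* **1997**, *8*, 1131–1148.
4. Zhang, T.; Yu, B. Boosting with early stopping: Convergence and consistency. *Ann. Stat.* **2005**, *33*, 1538–1579.
5. Temlyakov, V.N. Greedy expansions in convex optimization. *arXiv* **2012**, arXiv:1206.0393.
6. Berasategui, M.; Berná, P.M.; Falcó, A. Dictionary-restricted first-order descent methods: Bounds and convergence rates. *arXiv* **2026**, arXiv:2603.12209.
7. Nayyeri, M.; Yazdi, H.S.; Maskooki, A.; Rouhani, M. Universal approximation by using the correntropy objective function. *IEEE Trans. Neural Netw. Learn. Syst.* **2018**, *29*, 4515–4521.
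8. Long, P.M.; Servedio, R.A. Random classification noise defeats all convex potential boosters. *Mach. Learn.* **2010**, *78*, 287–304.
9. Li, A.H.; Bradic, J. Boosting in the presence of outliers: Adaptive classification with non-convex loss functions. *arXiv* **2015**, arXiv:1510.01064.
10. Ju, X.; Salibián-Barrera, M. Robust boosting for regression problems. *arXiv* **2020**, arXiv:2002.02054.
11. Mason, L.; Baxter, J.; Bartlett, P.; Frean, M. Boosting algorithms as gradient descent. In *Advances in Neural Information Processing Systems 12*; MIT Press: Cambridge, MA, USA, 2000; pp. 512–518.
12. Chowdhary, A.; Newman, E.; Verma, D. Boost like a (Var)Pro: Trust-region gradient boosting via variable projection. *arXiv* **2026**, arXiv:2603.23658.
13. Davies, P.L.; Kovac, A. Local extremes, runs, strings and multiresolution. *Ann. Stat.* **2001**, *29*, 1–65.
14. Leshno, M.; Lin, V.Y.; Pinkus, A.; Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Netw.* **1993**, *6*, 861–867.
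15. Absil, P.-A.; Mahony, R.; Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **2005**, *16*, 531–547.
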